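# One second order minimax estimator of the invariant density for all monotone $L^p$ losses

Claude

*Autonomous unpublished manuscript*

**Summary:** First order efficiency of an estimator of the invariant density does not depend on the loss. The second order theory, which ranks the efficient estimators, has been tied to integrated squared error. We remove this restriction for stationary scalar diffusions with unit diffusion coefficient and a drift that points inwards at infinity. Let the density lie in a Sobolev ball of integer smoothness $k\ge2$ with a smooth interior centre. Let the loss be any nontrivial, nondecreasing, polynomially bounded function of the normalised $L^p$ error, $1\le p<\infty$. This covers total variation and deviation probabilities. We prove that the second order minimax risk is $-T^{-1/(2k-1)}$ times an explicit constant, which depends on the drift. One estimator attains the bound for every such loss and every such ball. For squared error the constant is half of the value published by Dalalyan and Kutoyants.

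*Key words and phrases:* ergodic diffusion, local time, second order minimax, general loss, strong approximation, Pinsker's constant

## 1 Introduction

**The model.** We observe a stationary solution of

$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{1.1}$$

where $W$ is a Wiener process. The unknown drift belongs to the class $\Sigma$ of Borel functions with

$$\operatorname{sgn}(x)S(x)\le-\gamma_*\quad(|x|>A_*),\qquad |S(x)|\le C_*(1+|x|)^{\nu_*}, \tag{1.2}$$

for fixed positive constants. We estimate the invariant density $f_S(x)\propto\exp\{2\int_0^xS\}$. Its distribution function is $F_S$.

**First order efficiency.** Let $L_T$ be the occupation density of the path and $f_T^\circ=L_T/T$ the local time estimator. The limit of $\sqrt T(f^\circ_T-f_S)$ is the Gaussian process

$$G_S(x)=\int\psi_x(y)\sqrt{f_S(y)}\,dB(y),\qquad \psi_x(y)=2f_S(x)\,\frac{F_S(y)-1_{\{y>x\}}}{f_S(y)}, \tag{1.3}$$

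where $B$ is a two-sided Brownian motion. Its variance $\sigma_S^2(x)$ is the inverse Fisher information. The local time estimator is efficient, and so are many kernel and unbiased estimators; see Kutoyants [12]. For uniform limit theorems and concentration, see van der Vaart and van Zanten [19] and Aeckerle-Willems and Strauch [1]. A basic feature of the Hájek–Le Cam theory is that the same estimator is efficient for all bowl-shaped losses.

**Second order minimax approach.** Golubev and Levit [8, 9] ranked efficient estimators of a distribution function by the second term of their risk, using the method of Pinsker [15]. Dalalyan and Kutoyants [6] took up this programme for (1.1), and Dalalyan, Golubev and Tsybakov [5] for a semiparametric shift. All these constants concern quadratic risks. Indeed, [6, Section 2] argues that the $L^2$ norm is essential for obtaining them. At first order, Tsybakov [18] extended Pinsker's theorem to functions of the $L^2$ norm, and Guerre and Tsybakov [10] found $L^p$ constants for analytic classes.

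This leaves open whether there is a best efficient estimator, or only a best one for each loss. In parametric models, higher order optimality holds for a wide class of losses at once (Pfanzagl and Wefelmeyer [14]). We prove a statement of this kind for the invariant density.

Put $\ell(v)=|v|^p$ and $J(u)=\int\ell(u(x))\,dx$. A *loss* is a functional

$$\Lambda(u)=\Phi(J(u)),\qquad 1\le p<\infty,$$

where $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing, grows at most polynomially and is not constant on $(0,\infty)$. It need not be continuous or convex. We set $\Phi=\Phi(0)$ on $(-\infty,0)$ and $\Phi(\infty)=\sup\Phi$. The second order risk of an estimator $\check f_T$ is

$$\mathcal R_T(\check f_T,S)=\mathbb E_S\Lambda\big(\sqrt T(\check f_T-f_S)\big)-\mathbb E\Lambda(G_S).$$

For $\Lambda=\|\cdot\|_2^2$ this is $T$ times the risk studied in [6].

Let $q_{S,x}$ be the joint density of $(J(G_S),G_S(x))$. Let $\ell''$ be the second derivative of $\ell$ as a measure; for $p=1$ it is twice the Dirac mass at $0$. Define

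$$w_S(x)=\frac12\iint q_{S,x}(c,v)\,d\Phi(c)\,\ell''(dv), \tag{1.4}$$

$$\Pi_\Lambda(S,k,R)=(2k-1)\Big(\kappa\int w_S^{1-\frac1{2k}}f_S\Big)^{\frac{2k}{2k-1}}R^{-\frac1{2k-1}},\qquad \kappa=\frac{4k}{\pi(k-1)(2k-1)}. \tag{1.5}$$

For the Sobolev balls $\Sigma(k,R)$ described below, Theorems 3.1 and 4.1 give

$$\lim_{T\to\infty}\ \inf_{\check f_T}\sup_{S\in\Sigma(k,R)}\frac{T^{\frac1{2k-1}}\mathcal R_T(\check f_T,S)}{\Pi_\Lambda(S,k,R)}
=\lim_{T\to\infty}\ \sup_{S\in\Sigma(k,R)}\frac{T^{\frac1{2k-1}}\mathcal R_T(\hat f_T,S)}{\Pi_\Lambda(S,k,R)}=-1. \tag{1.6}$$

The estimator $\hat f_T$ does not depend on $p$, $\Phi$, $k$, $R$ or the centre of the ball.

Three cases illustrate the result.

- For $\Lambda=\|\cdot\|_p^p$ one has $w_S=\frac p2\,\mathbb E|N|^p\,\sigma_S^{p-2}$, with $N$ standard normal. For the $L^1$ distance this is $(\sqrt{2\pi}\,\sigma_S)^{-1}$.
- For $p=2$ the weight does not depend on $x$. For squared error it equals $1$, and (1.5) is half of the constant in [6]; see Remark 4.3.
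- For indicator functions $\Phi$, (1.6) says that $\hat f_T$ is second order minimax for $\mathbb P_S(\sqrt T\|\check f_T-f_S\|_p>r)$, for every fixed $r>0$ and every finite $p\geq1$.

**The methodology.** The van Trees inequality and Parseval's identity, on which [6] rests, are specific to quadratic risk. We use two other tools.

The first couples the normalised local time error at the fixed time $T$ with $G_S$, within $T^{-1/2+\epsilon}$. It is an analogue of the approximation of Komlós, Major and Tusnády [11]. For strong approximation of finite-dimensional additive functionals, see Pengel and Bierkens [13]. The second tool shows that a small Gaussian perturbation of $G_S$ changes the risk like a weighted quadratic risk, even for a discontinuous loss.

The lower bound uses the conjugacy of Gaussian priors on the drift, as in Pokern, Stuart and van Zanten [16]. The estimator applies the blockwise shrinkage of Efromovich and Pinsker [7], with weakly geometric blocks as in Cavalier and Tsybakov [4], in a localised trigonometric basis like that of [6]. Adaptation to $k$ and $R$, anticipated in [6], is part of (1.6).

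**The parameter set.** Fix a centre $S_*\in C^\infty$ whose derivatives each grow at most polynomially. We assume that it is interior: $S_*+\theta\in\Sigma$ whenever $\|\theta\|_\infty$ is small enough. An example is $S_*(x)=-x$, if $A_*>\gamma_*$ and $C_*,\nu_*\ge1$. Write $f_*=f_{S_*}$ and $w_*=w_{S_*}$. For an integer $k\ge2$ and $R>0$, put

$$\Sigma(k,R)=\Big\{S\in\Sigma:\ f_S\in H^k(\mathbb R),\ \int\big(f_S^{(k)}-f_*^{(k)}\big)^2\le R\Big\},\qquad h=T^{-1/(2k-1)}.$$

Section 2 explains the result informally. Section 3 states the lower bound and the technical lemmas, and proves the bound. Section 4 constructs the estimator and proves that it attains the bound. Section 5 proves the lemmas.

## 2 Heuristic explanation

Nothing in this section is used in the proofs.

Near $x$, the process $G_S$ looks like a Brownian motion with variance $4f_S(x)$ per unit length. Smoothing with bandwidth $h$ changes it by a rapidly oscillating function $v$ of size $\sqrt h$. Formally, the second differential of the loss is

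$$\Phi'(J(u))\int\ell''(u)\,v^2+\Phi''(J(u))\Big(\int\ell'(u)\,v\Big)^2 .$$

The oscillations cancel in the second term. In the first they are nearly independent of the slowly varying part of the error. One therefore expects

$$\mathcal R_T(\check f_T,S)\approx\int w_S(x)\,\big\{T\,\mathbb E_S(\check f_T(x)-f_S(x))^2-\sigma_S^2(x)\big\}\,dx .$$

This is a weighted Pinsker problem. Its value is $-h\Pi_\Lambda$, and its optimal bandwidth is proportional to $h\,w_S(x)^{-1/(2k)}$. So both the least favourable prior and Pinsker's filter depend on the loss.

However, the loss enters only through a positive weight. An estimator that learns the best filter separately near each point is good for all weights at once.

To make this rigorous, a risk of order one must be computed with error $o(h)$, while $\Phi'$ and $\ell''$ may both be Dirac masses.

## 3 Lower bound

**Theorem 3.1** *For every loss $\Lambda$, every integer $k\ge2$ and every $R>0$,*

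$$\liminf_{T\to\infty}\ \inf_{\check f_T}\ \sup_{S\in\Sigma(k,R),\ \|S-S_*\|_\infty\le1/\log T}h^{-1}\mathcal R_T(\check f_T,S)\ \ge\ -\Pi_\Lambda(S_*,k,R).$$

We first fix notation and state three lemmas, which are also used in Section 4.

**Notation.** We usually drop the index $S$. All estimates are for large $T$ and are uniform in $S$. The positive constants $c,C$, the function $Q(x)=(2+|x|)^C$ and the factor $\mathcal L=(\log T)^C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-n})$ for every $n$. Note that $T^{-0.4}=o(h)$.

Put $\|u\|=\|u\|_1+\|u\|_\infty$, and let $|u|_{1/3}$ be the Hölder seminorm of order $1/3$. Then

$$|J(u)-J(v)|\le p\,(\|u\|_\infty\vee\|v\|_\infty)^{p-1}\|u-v\|_1,\qquad \|u\|_\infty\le C\|u\|_1^{1/4}|u|_{1/3}^{3/4}. \tag{3.1}$$

We use three standard facts on Gaussian elements [3].

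- Adding an independent element to a centred Gaussian one stochastically increases its norm (Anderson's inequality).
- The norm deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2s^2)}$. Here $s^2$, the *weak variance*, is the largest variance of a linear functional of norm one. All moments of the norm are comparable.
- Gaussian measures are log-concave.

Let $s(x)=\int_0^x1/f$, and let $[0,x]$ denote the interval between $0$ and $x$. By (1.2), $f(x)\le Cf(y)e^{-c|x-y|}$ for $y\in[0,x]$, and $ce^{-C|x|^{\nu_*+1}}\le f(x)\le Ce^{-c|x|}$. Hence

$$|\psi_x(y)|\le Cf(x)\Big(1+\frac{1_{[0,x]}(y)}{f(y)}\Big),\qquad \frac fQ\le\sigma^2\le Cf,\qquad f\,(1+|s|)\le C. \tag{3.2}$$

With a two-sided Brownian motion $\beta$, formula (1.3) becomes

$$G=\tilde G-f\int\tilde G,\qquad \tilde G(x)=2f(x)\int_0^xf^{-1/2}dB=2f(x)\beta(s(x)). \tag{3.3}$$

We have $\mathbb E\sup_y|\beta(y)|(1+|y|)^{-2/3}<\infty$. Also $\mathbb E(\tilde G(x)-\tilde G(y))^2\le Q(y)f(y)|x-y|$ for $y\in[0,x]$ with $|x-y|\le1$. Using Kolmogorov's criterion on unit intervals, we get

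$$\mathbb E\|G/f^{1/3}\|_\infty+\mathbb E|G|_{1/3}\le C,\quad\text{and the same for }\tilde G. \tag{3.4}$$

Finally, put

$$\delta=\exp\{-(\log T)^{1/4}\},\qquad A_T=(\log\log T)^2 .$$

The *cells* are the intervals $I_m=[m\delta,(m+1)\delta)$ contained in $[-A_T,A_T]$. Their union is $\mathbb I$. On $\mathbb I$, both $f$ and $\sigma$ are $\delta^{o(1)}$. Moreover $\mathcal L=\delta^{-o(1)}$ and $\mathcal Le^{-cA_T}\to0$.

**Lemma 3.2** *Let $S\in\Sigma$ and $\epsilon>0$, and let $X$ be stationary or start at $0$. Then $Z_T=\sqrt T(f^\circ_T-f_S)$ can be coupled with $G_S$ so that $\|Z_T-G_S\|\le T^{-1/2+\epsilon}$ w.o.p. Every moment of $\|Z_T\|$ is bounded.*

**Lemma 3.3** *Let $S\in\Sigma$.*

*(i) Given $G(x)=v$, the variable $J(G)$ has a continuous density, which fixes the version of $q_{S,x}$ in (1.4). Moreover $c\sigma^{p-2}\le w_S\le C\sigma^{p-2}$, and $c\le\Pi_\Lambda\le C$.*

*(ii) If $\Psi$ is an average of translates $\Phi(\cdot+a)$ with $|a|\le\epsilon\le1$, then $|\mathbb E\Psi(J(G))-\mathbb E\Lambda(G)|\le C\epsilon$.*

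*(iii) If $\|S-S_*\|_\infty\to0$, then $w_S\to w_*$ pointwise and $\Pi_\Lambda(S,k,R)\to\Pi_\Lambda(S_*,k,R)$.*

Fix a smooth probability density $\varpi$ supported in $[-1,1]$, and put $\Phi_a(c)=\int\Phi(c+a+v/T)\varpi(v)\,dv$.

**Lemma 3.4** *Let $S\in\Sigma$ and $|a|\le\delta$. Let $U$ be jointly Gaussian with $G=G_S$. Suppose that $\mathbb E\|U-G\|\le\delta^{1/3}$, and that $\mathbb EU(x)^2\le\sigma^2(x)$ for large $|x|$. Put $b=\mathbb EU$ and $D=\operatorname{Cov}G-\operatorname{Cov}U$. Then*

$$\mathbb E\Phi_a(J(U))-\mathbb E\Phi_a(J(G))=\int\big\{w_1b^2-w_2D(x,x)\big\}dx+\iint\big\{K_1\,b\otimes b-K_2D\big\}. \tag{3.5}$$

*The kernels $K_i$ are symmetric, $|K_i|\le\mathcal L$ and $0\le w_i\le\mathcal L/\sigma$. For $x,x'$ in the same cell and all $y$,*

$$|w_i(x)/w_S(x')-1|+|K_i(x,y)-K_i(x',y)|\le\delta^c. \tag{3.6}$$

Freezing the first argument of $K_i$ on each cell gives, for $u\in L^1$,

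$$\Big|\iint K_i\,u\otimes u\Big|\le\|u\|_1\Big(\delta^c\|u\|_1+\mathcal L\sum_m\Big|\int_{I_m}u\Big|+\mathcal L\int_{\mathbb I^c}|u|\Big). \tag{3.7}$$

**Proof of Theorem 3.1:** Let $\lambda$ be smooth and positive, equal to $f_*^{-2/5}$ outside a compact set, and such that

$$\kappa\int f_*\lambda^{1-2k}<R. \tag{3.8}$$

We shall show that the lower limit is at least

$$-(2k-1)\kappa\int w_*f_*\lambda. \tag{3.9}$$

This suffices. Indeed, put $I=\int w_*^{1-1/(2k)}f_*$. The function $\lambda_0=(\kappa I/R)^{1/(2k-1)}w_*^{-1/(2k)}$ gives equality in (3.8) and the value $-\Pi_\Lambda(S_*,k,R)$ in (3.9). Take $(1+\epsilon)\lambda_0$ on a large interval and $f_*^{-2/5}$ outside, and smooth the result. The tails contribute arbitrarily little to both integrals, because $w_*\le Qf_*^{-1/2}$.

*Step 1: the prior.* The set $\mathcal W=\{f_*\ge h^{2.1}\}$ is an interval of length $O(\log T)$, on which $f_*\ge T^{-0.7}$. Let $\chi=\chi_0(f_*/h^{2.1})$, where $\chi_0$ is smooth and increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Put

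$$z(x)=\int_0^x\frac1\lambda,\qquad \rho(\omega)=\min\big\{1,\ \max(|h\omega|,h^{2/3})^k\big\}.$$

The range of $z$ is bounded. Let $\xi$ be a centred stationary Gaussian process with covariance $\frac1{2\pi}\int e^{i\omega z}(1/\rho-1)\,d\omega$. The prior is the law of $S_*+\theta$, where

$$\theta=T^{-1/2}\chi\,(f_*\lambda)^{-1/2}\,\xi\circ z .$$

Write $f_\theta$ for the corresponding density. Direct integration gives

$$T^{-1}\operatorname{Var}\xi^{(k-1)}\le\kappa/4,\qquad T^{-1}\operatorname{Var}\xi^{(j-1)}\le Ch^{4(k-j)/3}\quad(1\le j<k).$$

The spectrum of $\xi$ lies in $[-1/h,1/h]$. So w.o.p. each of these derivatives is bounded on the range of $z$ by $\log T$ times its standard deviation. On $\mathcal W$, the function $\chi(f_*\lambda)^{-1/2}$ and its derivatives are at most $\mathcal Lh^{-0.63}$, and those of $z$ are at most $\mathcal L$. Therefore, w.o.p.,

$$\|\theta^{(i)}\|_\infty\le h^{1/30}\quad(0\le i\le k-2),\qquad \|f_\theta/f_*-1\|_\infty=o(1).$$

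The ratio $f_S^{(k)}/f_S$ equals $2S^{(k-1)}$ plus a polynomial in the lower derivatives of $S$. Hence, w.o.p.,

$$\|f_\theta^{(k)}-f_*^{(k)}\|_2\le(1+o(1))\|V\|_2+o(1),\qquad V=2T^{-1/2}\chi f_*^{1/2}\lambda^{1/2-k}\,\xi^{(k-1)}\circ z .$$

Here $\mathbb E\|V\|_2^2\le\kappa\int f_*\lambda^{1-2k}$. The weak variance of $V$ in $L^2$ is at most $CT^{-1}\sup_\omega\omega^{2k-2}(1/\rho-1)\le Ch$. By (3.8) and concentration, $S_*+\theta$ belongs w.o.p. to the set in the theorem.

*Step 2: the posterior.* We first remove the dependence of the initial law on $S$. Observe the process started at $0$ until time $T+\sqrt T$. Draw $t_0$ uniformly from $[0,\sqrt T]$ and apply $\check f_T$ to the path on $[t_0,t_0+T]$. The density of $X_{t_0}$ is $\mathbb EL_{\sqrt T}/\sqrt T$. By Lemma 3.2 and $\mathbb EG=0$, it is within $T^{-0.49}$ of $f_S$ in $L^1$.

Replace $\Lambda$ by the smaller functional $\Lambda_T(u)=\Phi(\min(\|u\|_p,\log T)^p)$, which is at most $\mathcal L$. The change of experiment then costs $O(T^{-0.4})$. It remains to bound from below the mean of

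$$\Lambda_T\big(\sqrt T(\check f_T-f_\theta)\big)-\mathbb E\Lambda(G_{S_*+\theta})$$

under the joint law of $\theta$ and the new data. We may restrict this mean to events that hold w.o.p.

Let $L$ be the occupation density of the new path. By Girsanov's and Itô's formulas, the log-likelihood is a continuous linear functional of $\theta\in C^1$ minus $\frac12\int\theta^2L$. The posterior is therefore exactly Gaussian. Write $\theta=\bar\theta+T^{-1/2}\eta$, where $\bar\theta$ is the posterior mean. Let $\mathcal H$ be the Cameron–Martin space of the prior law of $\sqrt T\theta$. Given the data,

$$\operatorname{Var}\int\phi\,\eta=\sup_{g\in\mathcal H}\Big\{2\int\phi g-\int g^2\,\frac LT-\|g\|_{\mathcal H}^2\Big\}. \tag{3.10}$$

By Jensen's and Markov's inequalities, $\|\bar\theta\|_\infty\le2h^{1/30}$ w.o.p. Then $\bar S=S_*+\bar\theta$ belongs to $\Sigma$, and $\bar f=f_{\bar S}$ satisfies $\bar f/f_*\to1$ uniformly.

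Let $\varepsilon_T$ denote quantities of the form $\mathcal LT^{-1/2}$. We have $\sup_{|y|\le T}|\beta(y)|(1+|y|)^{-1/2}\le\log T$ w.o.p. Hence Lemma 3.2 and (3.3) give $|L/T-f_\theta|\le\varepsilon_T\sqrt{f_*}$ on $\mathcal W$, w.o.p. In particular $L/T\ge f_*/2$ there.

By (3.10), the covariance of $H(x)=\int_0^x\eta$ is then dominated by that of $\int_0^x1_{\mathcal W}(2/f_*)^{1/2}dB$. Thus $|H|\le\mathcal L\max(f_*,h^{2.1})^{-1/2}$ on $\mathbb R$, w.o.p., and $H/\sqrt T$ is uniformly small. We expand $f_\theta\propto\bar fe^{2H/\sqrt T}$ and use $\|\bar fH^2\|\le\mathcal L$. This gives, w.o.p.,

$$\|\sqrt T(f_\theta-\bar f)-U\|\le\varepsilon_T,\qquad |f_\theta-\bar f|\le\varepsilon_T\sqrt{f_*},\qquad L/T\le\bar f+\varepsilon_T\sqrt{f_*}\ \text{ on }\mathcal W, \tag{3.11}$$

where

$$U(x)=2\bar f(x)\Big(H(x)-\int H\bar f\Big)=\int\psi_x\bar f\,\eta .$$

For the rest of the proof, $\psi$, $\sigma$ and $G$ refer to $\bar S$.

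Build the processes (3.3) for $S_*+\theta$ and $\bar S$ from the same $B$. By (3.11), the two versions of $\tilde G(x)$ differ by a variable with standard deviation at most $C\min(\varepsilon_T,\sqrt{f_*(x)})$. Hence $\mathbb E\|G_{S_*+\theta}-G\|_1\le\varepsilon_T$. By (3.1) and Lemma 3.3(ii),

$$\mathbb E\Lambda(G_{S_*+\theta})\le\mathbb E\Lambda(G)+O(T^{-0.4}). \tag{3.12}$$

Now fix data for which $\|\bar\theta\|_\infty\le2h^{1/30}$ and the last inequality of (3.11) holds. By the first one, the normalised $L^p$ error is at least $\|v-U\|_p-\varepsilon_T$, where $v=\sqrt T(\check f_T-\bar f)$ depends only on the data.

We apply Anderson's inequality twice. First we drop $v$. Then we replace $L/T$ in (3.10) by $\bar f+\varepsilon_T\sqrt{f_*}$, which decreases the covariance of $U$; we keep the name $U$. Take $a=-T^{-0.4}$. In view of (3.12) and Lemma 3.3(ii), it is enough to prove, uniformly in such data, that

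$$\mathbb E\Phi_a(J(U))-\mathbb E\Phi_a(J(G))\ge-(2k-1)\kappa h\int w_*f_*\lambda-o(h). \tag{3.13}$$

*Step 3: the missing variance.* After this replacement, (3.10) gives

$$\mathcal D(\psi):=\int\psi^2\bar f-\operatorname{Var}\int\psi\bar f\eta=\inf_{g\in\mathcal H}\Big\{\int(\psi-g)^2\bar f+\varepsilon_T\int g^2\sqrt{f_*}+\|g\|^2_{\mathcal H}\Big\}\ge0 .$$

So we may write $G=U+Z$, with $Z$ centred Gaussian and independent of $U$. Its covariance is $D$, and $D(x,x)=\mathcal D(\psi_x)$.

Given $\psi$, define $\gamma$ by $\gamma\circ z=\psi\sqrt{f_*\lambda}$, with $\gamma=0$ outside the range of $z$. Take $g=\chi g_0$, where $g_0=(f_*\lambda)^{-1/2}\gamma_0\circ z$ and $\gamma_0$ has Fourier transform $(1-\rho)\hat\gamma$. Then

$$\|g\|^2_{\mathcal H}\le\frac1{2\pi}\int\rho(1-\rho)|\hat\gamma|^2,\qquad \int(\psi-g_0)^2f_*\le\frac1{2\pi}\int\rho^2|\hat\gamma|^2 .$$

We also have $(\psi-g)^2\le(\psi-g_0)^2+(1-\chi)\psi^2$ and $g^2\le2\psi^2+2(\psi-g)^2$. Since $\varepsilon_T\sqrt{f_*}=o(f_*)$ on $\mathcal W$, it follows that

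$$\mathcal D(\psi)\le\frac{1+o(1)}{2\pi}\int\rho|\hat\gamma|^2+2\int(1-\chi)\psi^2f_*+2\varepsilon_T\int_{\mathcal W}\psi^2\sqrt{f_*}. \tag{3.14}$$

Take $\psi=\psi_x$ with $f_*(x)\ge2h^{2.1}$. By (3.2), the last two terms are at most $Ch^{2.1}f_*(x)+\varepsilon_T\sqrt{f_*(x)}$.

The function $\gamma$ has one jump, of size $2\sqrt{f_*\lambda}(x)$. Elsewhere it is absolutely continuous, with derivative $\gamma'$. Since $\psi_x'=2\bar f(x)-2\bar S\psi_x$ away from $x$, (3.2) gives

$$\|\gamma\|_2^2\le Cf_*(x),\qquad \|\gamma'\|_2^2\le\int Qf_*\lambda^2(\psi_x^2+\psi_x'^2)\le Q(x)f_*(x)^{1/5}.$$

Now $\rho\le\rho_0+h^{4/3}$, where $\rho_0=\min(1,|h\omega|^k)\le h^2\omega^2$ and $\frac1{2\pi}\int\rho_0\,\omega^{-2}=(2k-1)\kappa h/4$. Integration by parts and Minkowski's inequality yield

$$\Big(\frac1{2\pi}\int\rho|\hat\gamma|^2\Big)^{1/2}\le\big((2k-1)\kappa h\,f_*(x)\lambda(x)\big)^{1/2}+h\|\gamma'\|_2+h^{2/3}\|\gamma\|_2 .$$

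We square this using $(u+v)^2\le(1+1/\log T)u^2+(1+\log T)v^2$. On the set $\{f_*<2h^{2.1}\}$ we use $D(x,x)\le\sigma^2(x)$; the integral of $\sigma$ over this set is $O(h^{1.05})$. Altogether,

$$D(x,x)\le(1+o(1))(2k-1)\kappa h\,f_*(x)\lambda(x)+r(x),\qquad \int r/\sigma\le\mathcal Lh^{1.05}. \tag{3.15}$$

For $\psi=\int_{I_m}\psi_x\,dx$, the function $\gamma$ has no jump and its $H^1$ norm is bounded. So (3.14) also gives

$$\operatorname{Var}\int_{I_m}Z\le Ch^{4/3}. \tag{3.16}$$

*Step 4: conclusion.* By (3.15) and the Cauchy–Schwarz inequality,

$$\mathbb E\|Z\|_1^2\le Ch,\qquad \mathbb E\Big(\int_{\mathbb I^c}|Z|\Big)^2\le Che^{-cA_T}.$$

Since $\mathbb E|Z|_{1/3}\le\mathbb E|G|_{1/3}$, (3.1) shows that $\mathbb E\|Z\|\le\delta^{1/3}$. Thus Lemma 3.4 applies with $b=0$.

There are $T^{o(1)}$ cells, so (3.7) with $u=Z$ and (3.16) give $\iint K_2D=o(h)$. By (3.15) and the bounds on $w_2$,

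$$\int w_2D(x,x)\,dx\le(1+o(1))(2k-1)\kappa h\int w_{\bar S}f_*\lambda+\mathcal Lh\int_{\mathbb I^c}Qf_*^{1/10}+\mathcal Lh^{1.05}.$$

The last two terms are $o(h)$. By Lemma 3.3 and dominated convergence, $\int w_{\bar S}f_*\lambda\to\int w_*f_*\lambda$. This proves (3.13). $\square$

## 4 Estimator

We shrink the high frequencies of the local time separately on each cell.

Let $\chi_m:\mathbb R\to[0,1]$ be a smooth function supported inside $I_m$. We choose it equal to $1$ except on a fraction $1/\log T$ of the cell, with $|\chi_m^{(i)}|\le C_i(\delta^{-1}\log T)^i$. Put $\omega_l=2\pi l/\delta$ and

$$n_j=e^{\sqrt{\log T}}\Big(1+\frac1{\log T}\Big)^j,\qquad B_j=\{l\in\mathbb Z:\ n_j\le|l|<n_{j+1}\},\qquad \Omega_j=\sum_{l\in B_j}\omega_l^{-2},$$

for those $j\ge0$ with $n_j\le T$. Let $P_{jm}$ be the orthogonal projection of $L^2(\mathbb R)$ on the span of the functions $e^{i\omega_lx}1_{I_m}(x)$, $l\in B_j$. Define

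$$\mathcal S(N,y)=\min\{1,N/\|y\|_2^2\}\,y,\qquad \mathcal S(N,0)=0,\qquad \hat N_{jm}=\frac{4\Omega_j}\delta\int_{I_m}f^\circ_T .$$

The estimator is

$$\hat f_T=f_T^\circ-T^{-1/2}\sum_{j,m}\mathcal S\big(\hat N_{jm},\ \sqrt T\,P_{jm}(\chi_mf_T^\circ)\big). \tag{4.1}$$

**Theorem 4.1** *For every loss $\Lambda$, every centre $S_*$ as in Section 1, every integer $k\ge2$ and every $R>0$,*

$$\limsup_{T\to\infty}\ \sup_{S\in\Sigma(k,R)}\big\{h^{-1}\mathcal R_T(\hat f_T,S)+\Pi_\Lambda(S,k,R)\big\}\le0 .$$

Together with Theorem 3.1 and Lemma 3.3(i), (iii), this proves (1.6).

**Proof:** On $\Sigma(k,R)$ the $H^k$ norm of $f$ is bounded. Couple $Z_T$ with $G$ by Lemma 3.2, with $\epsilon=0.01$. Put

$$\mu_{jm}=\sqrt TP_{jm}(\chi_mf),\qquad g_{jm}=P_{jm}(\chi_mG),\qquad y_{jm}=\mu_{jm}+g_{jm},\qquad e_{jm}^2=\mathbb E\|y_{jm}\|_2^2,$$

$$N_{jm}=\frac{4\Omega_j}{\delta}\int_{I_m}f,\qquad \rho_{jm}=\min\{1,N_{jm}/e_{jm}^2\},\qquad \mathcal G=\sum_{j,m}\rho_{jm}N_{jm}.$$

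We have $|B_j|\asymp n_j/\log T$, $N_{jm}=\delta^{2+o(1)}/n_j$ and $\sum N_{jm}\le1/n_0$. The number $n_0$ exceeds every power of $1/\delta$.

*Step 1: the noise in a block.* The covariance of $G$ has the form $\Gamma(x,y)=f(y)c_x(y)$, where $c_x'=2\psi_x$ and $|c_x(0)|\le C(1+|x|)f(x)$. Thus

$$\partial_y\Gamma(x,y)=f'(y)c_x(y)+4f(x)\big(F(y)-1_{\{y>x\}}\big).$$

Differentiating once more and using $\|f''\|_2\le C$, we get

$$\big(\chi_m\Gamma(x,\cdot)\big)''=-4f(x)\chi_m(x)\,\mathrm{Dirac}_x+r_x,\qquad \|r_x\|_2\le\delta^{-2}(1+|x|)f(x). \tag{4.2}$$

Integrate by parts twice in each Fourier coefficient. The contribution of $r_x$ is bounded by Bessel's inequality and $(\sum_{B_j}\omega_l^{-4})^{1/2}\le C\Omega_j|B_j|^{-1/2}$. For $x\in\mathbb R$ and $y\in I_m$ this gives

$$\mathbb E\,G(x)g_{jm}(y)=\frac{4f(x)\chi_m(x)}\delta\sum_{l\in B_j}\frac{e^{i\omega_l(y-x)}}{\omega_l^2}+O\big(\delta(1+|x|)f(x)N_{jm}\big).$$

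The relative oscillation of $f$ on a cell tends to zero. Hence

$$\int_{I_m}\big|\mathbb E\,G(x)g_{jm}(x)-N_{jm}/\delta\big|\,dx=o(N_{jm}),\qquad \iint|\mathbb E\,G(x)g_{jm}(y)|\le C\delta N_{jm}. \tag{4.3}$$

Since $\|g_{jm}\|_2^2=\int\chi_mG\,g_{jm}$, we also have $\mathbb E\|g_{jm}\|_2^2\sim N_{jm}$. So, uniformly in $j$ and $m$,

$$\rho_{jm}^2e_{jm}^2\sim\rho_{jm}N_{jm}\sim\frac{N_{jm}^2}{N_{jm}+\|\mu_{jm}\|_2^2}. \tag{4.4}$$

A unit vector in the range of $P_{jm}$ has a periodic second primitive of norm at most $(\delta/n_j)^2$. By (4.2), the weak variance of $g_{jm}$ is therefore at most $Cn_j^{-2}$. By concentration, w.o.p. for all $j$ and $m$,

$$\big|\|y_{jm}\|_2-e_{jm}\big|\le\delta^{-3}N_{jm}\le e_{jm}/2. \tag{4.5}$$

*Step 2: reduction to a Gaussian error.* Put

$$\hat Z=\sqrt T(\hat f_T-f),\qquad U=G-\sum\rho_{jm}y_{jm},\qquad U+d=G-\sum\mathcal S(N_{jm},y_{jm}).$$

In these two sums and in (4.1), each term has $L^2$ norm at most $2\sqrt{N_{jm}}$, w.o.p. On the range of $P_{jm}$ we have $\|\cdot\|_\infty\le(|B_j|/\delta)^{1/2}\|\cdot\|_2$. Hence, w.o.p., all three sums satisfy

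$$\|\cdot\|\le\mathcal L\sqrt\delta,\qquad \|\cdot\|_2\le2n_0^{-1/2}.$$

In particular $\mathbb E\|U-G\|\le\delta^{1/3}$. The terms in (4.1) are always at most $\hat N_{jm}^{1/2}$ in $L^2$, so every moment of $\|\hat Z\|$ is bounded.

The map $\mathcal S$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $\sqrt N$. Also $|\hat N_{jm}/N_{jm}-1|\le T^{-0.49}$ w.o.p. By orthogonality of the blocks and (3.1),

$$|J(\hat Z)-J(U+d)|\le T^{-0.45}\quad\text{w.o.p.}$$

The function $\log\min(1,N/t^2)$ is $2$-Lipschitz in $\log t$, so (4.5) gives $\|d\|_2\le C\delta^{-3}\mathcal G$. To show that $d$ is negligible we use that it oscillates rapidly. We have

$$J(U+d)-J(U)=\int_0^1\!\!\int\ell'(U+td)\,d\;dx\,dt. \tag{4.6}$$

Divide each cell into $\lceil n_0^{1/4}\rceil$ equal parts, and let $\bar G$ be the step function that agrees with $G$ at their left ends. By (3.4), w.o.p. both $U+td$ and $\bar G$ are within $n_0^{-c}$ of $G$ in $L^2(\mathbb I)$. We claim that, w.o.p.,

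$$\sup_{0\le t\le1}\|\ell'(U+td)-\ell'(\bar G)\|_{L^2(\mathbb I)}\le n_0^{-c}. \tag{4.7}$$

For $p>1$ this follows from the local Hölder continuity of $\ell'$.

For $p=1$, (3.3) shows that $|G(x)|\le\epsilon$ forces $\beta(s(x))$ to lie within $\epsilon/f(x)$ of the single level $\frac12\int\tilde G$. The maximal local time of $\beta$ over $s(\mathbb I)$ is at most $\delta^{-o(1)}$ w.o.p. So the set $\{x\in\mathbb I:|G(x)|\le\epsilon\}$ has measure at most $\epsilon/\delta$ for every $\epsilon$. Outside this set, the signs in (4.7) differ only where one of the two functions differs from $G$ by at least $\epsilon$. Chebyshev's inequality, with $\epsilon$ a small power of $1/n_0$, gives (4.7).

The function $\ell'(\bar G)$ has variation at most $\mathcal Ln_0^{1/4}$ on each cell. Its projection on the frequencies $|l|\ge n_0$ of all cells therefore has norm at most $\mathcal Ln_0^{-1/4}$. Since $d$ contains only these frequencies, (4.6) is at most $n_0^{-c}\|d\|_2\le\delta\mathcal G$ in absolute value.

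Put $a=T^{-0.4}+\delta\mathcal G$. We have shown that

$$\Phi_{-a}(J(U))\le\Lambda(\hat Z)\le\Phi_a(J(U))\quad\text{w.o.p.} \tag{4.8}$$

*Step 3: the risk.* Apply Lemma 3.4 with $\pm a$. Here $b=-\sum\rho_{jm}\mu_{jm}$. With $\Delta=\sum\rho_{jm}g_{jm}$,

$$D=\mathbb E\,[\,G\otimes\Delta+\Delta\otimes G-\Delta\otimes\Delta\,].$$

Both $b$ and $\Delta$ vanish outside $\mathbb I$ and have integral zero on each cell. Also $\|b\|_1^2+\mathbb E\|\Delta\|_1^2\le2A_T\mathcal G$. By (3.7) and (4.3), the double integral in (3.5) is $O(\delta^c\mathcal G)$.

Put $W_m=w_S(m\delta)$. By (3.6) and (4.3), the single integral in (3.5) equals

$$\sum_{j,m}W_m\big\{(1+o(1))\rho_{jm}^2e_{jm}^2-(2+o(1))\rho_{jm}N_{jm}\big\}.$$

Since $W_m=\delta^{o(1)}$, errors of order $\delta^c\mathcal G$ are relatively negligible. Now (4.4), (4.8) and Lemma 3.3(ii) give

$$\mathcal R_T(\hat f_T,S)=-(1+o(1))\sum_mW_m\sum_j\frac{N_{jm}^2}{N_{jm}+\|\mu_{jm}\|_2^2}+O(T^{-0.4}). \tag{4.9}$$

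The loss enters the main term only through the weights $W_m$.

*Step 4: comparison with Pinsker's filter.* For every real $r$,

$$\frac{N^2}{N+\mu^2}\ge(2r-r^2)N-r^2\mu^2 .$$

Put $I=\int w_S^{1-1/(2k)}f$ and $\alpha=(\kappa I/R)^{1/(2k-1)}$. Choose

$$\lambda_m=\alpha W_m^{-1/(2k)},\qquad r_{jm}=\min\{1,(2\pi n_jh\lambda_m/\delta)^k\}.$$

For $r(u)=\min(1,|u|^k)$ one has $\int(2r-r^2)u^{-2}du=\pi k\kappa$. The index $\delta/(h\lambda_m)=T^{1/(2k-1)+o(1)}$ lies far inside the range $[n_0,T]$. Riemann sums therefore give, uniformly in $m$,

$$\sum_j(2r_{jm}-r_{jm}^2)N_{jm}\sim2k\kappa h\lambda_m\int_{I_m}f .$$

By (3.6), $w_S/W_m\to1$ uniformly on $I_m$. Multiplying by $W_m$ and summing over $m$, we obtain $(2k\kappa\alpha I+o(1))h$.

Next write $(\chi_mf)^{(k)}=\chi_m(f-f_*)^{(k)}+u_m$. By Leibniz's formula, $u_m$ is supported inside $I_m$ and $\|u_m'\|_2\le\delta^{-C}$. Its projection on the frequencies $|l|\ge n_0$ thus has norm at most $\delta^{-C}/n_0$. Hence

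$$\sum_{j,m}W_mr_{jm}^2\|\mu_{jm}\|_2^2\le T(\alpha h)^{2k}\sum_{j,m}\|P_{jm}(\chi_mf)^{(k)}\|_2^2\le\alpha^{2k}h\,(R+o(1)).$$

The sum in (4.9) is therefore at least $h\,(2k\kappa\alpha I-\alpha^{2k}R-o(1))$, which equals $h\,(\Pi_\Lambda(S,k,R)-o(1))$. $\square$

**Remark 4.2** Lemmas 3.2 and 3.3 give $\mathcal R_T(f_T^\circ,S)=O(T^{-0.4})$. So for each loss and all large $T$, the estimator $\hat f_T$ has strictly smaller risk than the local time estimator at every point of $\Sigma(k,R)$.

**Remark 4.3** For squared error, (1.5) equals $(2k-1)\kappa^{2k/(2k-1)}R^{-1/(2k-1)}$. Formula (1.6) of [6] has an additional factor $2$, which Remark 4.4 there notes is absent in the i.i.d. problem. Theorem 3.1 shows that this larger gain cannot be attained when the centre is interior.

The factor appears to come from the ends of the cells. Without a window, half of the variance of a local Fourier coefficient is due to the increment of the noise across the cell. The boundary correction of [6] puts this half back, while the risk calculation counts it as removed.

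**Remark 4.4** The results hold for each fixed $p$, $\Phi$, $k$ and $R$; we claim no uniformity in them. They do not cover $p=\infty$ or estimation at a point. The sequences $\delta$, $A_T$ and $n_0$ were chosen to simplify the asymptotic proof, and are not tuned for moderate $T$.

## 5 Proofs of technical lemmas

**Proof of Lemma 3.2:** Write $t$ for the time horizon. The symbol $O_\prec(a)$ denotes a quantity whose norm is at most $t^\epsilon a$ w.o.p., for every $\epsilon>0$.

*Step 1: crude bounds.* The inequality of Barlow and Yor [2] bounds each moment of $\|L_\tau\|_\infty$, for a stopping time $\tau$, by a constant times the same moment of $\sup_{r\le\tau}|W_r|+\int_0^\tau|S(X_r)|\,dr$. By (1.2), $|X_r|\le|X_0|+A_*+2\sup_{r'\le r}|W_{r'}|$. So the moments of $\|L_t\|$ grow polynomially in $t$. The moment assertion of the lemma will therefore follow from the coupling.

Let $\tau_0$ be the hitting time of $0$. For $x>0$, Kac's formula reads

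$$\mathbb E_x\tau_0^n=2n\int_0^x\frac1{f(y)}\int_y^\infty f(v)\,\mathbb E_v\tau_0^{n-1}\,dv\,dy,$$

and similarly for $x<0$. By induction, $\mathbb E_x\tau_0^n\le C_n(1+|x|)^n$. Under the stationary law, $\|L_{\tau_0}\|$ thus has bounded moments. By the strong Markov property we may assume $X_0=0$.

*Step 2: inverse local time.* The process $s(X)$ is a time-changed Brownian motion, whose local time at $s(x)$ is $L_t(x)/f(x)$. Let $u\asymp t$, and let $\tau$ be the first time at which $L_\cdot(0)$ exceeds $uf(0)$. The second Ray–Knight theorem [17, Chapter XI] states that

$$L_\tau(x)=f(x)Y(s(x)),\qquad Y(y)=u+2\int_0^y\sqrt Y\,d\beta,$$

where the two halves of $Y$ are independent squared Bessel processes of dimension $0$.

By the Burkholder–Davis–Gundy inequality, $Y(y)-u$ is $O(\sqrt{u|y|}+|y|)$ in every $L^n(\mathbb P)$. Since

$$(\sqrt Y-\sqrt u)^2\le\min\{|Y-u|,\ (Y-u)^2/u\},$$

the variable $\sqrt{Y(y)}-\sqrt u$ is $O(\sqrt{|y|})$ in every $L^n(\mathbb P)$. A second application shows that $\sup_{|y'|\le|y|}|Y(y')-u-2\sqrt u\beta(y')|$ is $O(|y|)$ in every $L^n(\mathbb P)$.

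On $|x|\le\log^2t$ we use $f(1+|s|)\le C$ and a union bound over dyadic ranges of $s(x)$. Beyond this interval $L_\tau$ vanishes w.o.p., because $\mathbb P(Y(y)>0)\le u/(2|y|)$. There $uf+\sqrt u\tilde G$ is negligible by (3.4). Hence $L_\tau=uf+\sqrt u\,\tilde G+O_\prec(1)$. Integrating, and putting $\zeta=\int\tilde G$, we get

$$\tau=u+\sqrt u\,\zeta+O_\prec(1),\qquad L_\tau-\tau f=\sqrt u\,G+O_\prec(1). \tag{5.1}$$

*Step 3: fixed time.* Let $\mathsf P(a)$ be the statement that, for every $\epsilon>0$, some coupling gives $\|L_t-tf-\sqrt tG\|\le t^{a+\epsilon}$ w.o.p. Taking $u=2t$ and using $L_t\le L_\tau$ proves $\mathsf P(1)$. It remains to show that $\mathsf P(a)$ implies $\mathsf P(a/2)$ for $a\le1$.

Take a small $\epsilon$ and $u=t-t^{1/2+\epsilon}$. Let $r$ be the number $t^{1/2+\epsilon}-\sqrt u\zeta$, clipped to the interval $[\frac12t^{1/2+\epsilon},2t^{1/2+\epsilon}]$. By (5.1), $t-\tau=r+O_\prec(1)$. Apply $\mathsf P(a)$ conditionally to the path after $\tau$, which starts afresh at $0$. (By Strassen's theorem, the existence of a coupling is an inequality between laws, and it can be integrated over the condition.) We obtain

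$$L_t-tf=\sqrt u\,G+\sqrt r\,G'+O_\prec(t^{a/2+2\epsilon}), \tag{5.2}$$

where $G'$ is a copy of $G$ independent of $(G,\zeta)$.

Let $N$ be $\zeta$ divided by its standard deviation. Write $G=G_\perp+Ng$, where $g=\mathbb E[NG]$ has bounded norm and $G_\perp$ is independent of $N$. Likewise write $G'=G'_\perp+N'g$. Conditioning on $(N,N')$ shows that

$$\sqrt u\,G_\perp+\sqrt r\,G'_\perp=\sqrt{u+r}\;G''_\perp,$$

with a copy $G''_\perp$ of $G_\perp$ independent of $(N,N')$. Also $\sqrt{u+r}-\sqrt t=O_\prec(1)$.

The coefficient of $g$ in (5.2) is $\sqrt u\,V$, where $V=N+e(N)N'$ and $e=\sqrt{r/u}$. The function $e$ and its Lipschitz constant are $O(t^{-1/4+\epsilon/2})$. Put $\eta=t^{-1/4+\epsilon}$. On the event $|N'|\le\log^2t$,

$$\{N+e(v)N'\le v-\eta^2\}\subset\{V\le v\}\subset\{N+e(v)N'\le v+\eta^2\}.$$

To see this, treat the cases $|N-v|\le\eta$ and $|N-v|>\eta$ separately.

The variable $N+e(v)N'$ is normal with variance $1+e(v)^2$. Hence, for $|v|\le\log t$, the probability $\mathbb P(V\le v)$ lies between $\mathbb P(N\le v-3\eta^2)$ and $\mathbb P(N\le v+3\eta^2)$. The quantile transform of $V$ is thus a standard normal $N''$ with $|N''-V|\le3\eta^2$ w.o.p. It is independent of $G''_\perp$.

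So (5.2) equals $\sqrt t\,(G''_\perp+N''g)+O_\prec(t^{a/2+2\epsilon})$, and $G''_\perp+N''g$ has the law of $G$. $\square$

The next lemma transfers derivatives from the loss to the Gaussian measure. Put $|\Psi|_*=\sup_c|\Psi(c)|(1+|c|)^{-\nu}$, where $\nu$ is fixed so that $|\Phi|_*<\infty$.

**Lemma 5.1** *Let $n\ge1$, let $M$ exceed a large constant, and let $0<\tau\le1$. Let $V$ be jointly Gaussian with $G$, with $\mathbb E\|V-G\|\le M^{-5}$ and $\operatorname{Cov}V\ge\tau\operatorname{Cov}G$. Let $\Xi$ be a function of $V(x_1),V(x_2),V(x_3)$. Let $\mathbb E'$ be either $\mathbb E$, or the conditional expectation given that the standardised value of $V(x_1)$ equals $t$, where $|t|\le\sqrt M$. Then, for $\Psi\in C^n$,*

$$\big|\mathbb E'[\Psi^{(n)}(J(V))\,\Xi]\big|\le(\mathbb E'\Xi^2)^{1/2}\big(M^{C_n}\tau^{-n/2}|\Psi|_*+e^{-M^c}|\Psi^{(n)}|_*\big).$$

**Proof:** By (3.3), a compactly supported $\phi\in C^1$ with $\int\phi=0$ lies in the Cameron–Martin space of $G$. Its squared norm there is at most $\frac14\int((\phi/f)')^2f$. If the squared norms of a family $(\phi_i)$ sum to at most $\epsilon^{-2}$, then

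$$\operatorname{Cov}G\ge\epsilon^2\sum\phi_i\otimes\phi_i. \tag{5.3}$$

Take $m\ge2$ such functions with disjoint supports of length $1/m$ in $[0,1]$. By (5.3), the vector $(\int G\operatorname{sgn}\phi_i)_{i\le m}$ has covariance at least $m^{-C}$ times the identity. Conditioning subtracts a matrix of rank one, so $m-1$ eigenvalues remain at least $m^{-C}$. The Euclidean norm of the vector is at most $\int_0^1|G|$. Hence

$$\mathbb P'(\|G\|_1\le1/M)\le(m^C/M)^{m-1}.$$

Choose $m$ to be a small power of $M$. Conditioning decreases covariances and shifts means linearly in $t$. By (3.4) and concentration, outside an event of probability $e^{-M^c}$ we have

$$\|G\|_1\ge1/M,\qquad |G|\le Mf^{1/3},\qquad |G|_{1/3}\le M,\qquad \|V-G\|\le M^{-4}.$$

Since $\int G=0$, the positive and negative parts of $G$ each have mass at least $1/(2M)$. At least half of each mass lies in $|x|\le C\log M$. So there are points $x_\pm$ with $\pm G(x_\pm)\ge3M^{-2}$. Within distance $M^{-9}$ of $x_\pm$ we have $\pm G\ge2M^{-2}$, and consequently $f\ge M^{-9}$.

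Consider the intervals of a grid of mesh $M^{-10}$ on which $f\ge M^{-9}$ and which avoid $x_1,x_2,x_3$. We have shown that, outside the exceptional event, $\|V\|\le CM$ and there is a pair $(I_+,I_-)$ of these intervals with $\pm V\ge M^{-2}$ on $I_\pm$.

For each ordered pair $\alpha$ of distinct such intervals, let $\phi_\alpha$ be a smooth nonnegative bump of height one on the first, minus its translate on the second. The number of pairs and their Cameron–Martin norms are at most $M^C$. By (5.3), for $\epsilon=M^{-C}$ we can represent the law of $V$ as

$$V=V_0+\epsilon\sqrt\tau\sum_\alpha\xi_\alpha\phi_\alpha,$$

with independent standard normal $\xi_\alpha$, independent of $V_0$. Since $V(x_i)=V_0(x_i)$, this remains true under $\mathbb P'$, and $\Xi$ depends only on $V_0$. Take $\epsilon$ so small that the second summand has norm at most $M^{-2}/4$ whenever all $|\xi_\alpha|\le2M$.

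Outside an event of probability $e^{-M^c}$, we can now select from $V_0$ alone a pair $\alpha$ with $\pm V_0\ge\frac34M^{-2}$ on $I_\pm$, and $\|V_0\|\le CM$. Condition on $V_0$ and on the other variables $\xi$, which we may assume bounded by $2M$.

For $|\xi_\alpha|\le2M$ we have $\pm V\ge M^{-2}/2$ on $I_\pm$. So $j(\xi_\alpha)=J(V)$ is smooth in this range, and

$$j\le M^C,\qquad j'\ge\sqrt\tau M^{-C},\qquad |j^{(i)}|\le\sqrt\tau M^{C_i}\quad(i\ge1).$$

Insert a smooth cutoff in $\xi_\alpha$, equal to $1$ on $[-M,M]$ and supported in $[-2M,2M]$, and integrate by parts $n$ times. This gives the first term of the bound. Hölder's inequality on the discarded events gives the second. $\square$

**Proof of Lemma 3.3:** Condition on $G(x)=t\sigma(x)$. Apply Lemma 5.1 with $V=G$, $\Xi=1$, $n=5$, $\Psi(c)=e^{i\omega c}$ and $M=C+t^2+|\omega|^{1/C_5}$. It shows that the characteristic function of $J(G)$ is at most $C(1+|t|)^C(1+|\omega|)^{-4}$. So $J(G)$ has a conditional density $q_t\in C^2$, whose first two derivatives are bounded by $C(1+|t|)^C$.

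A nonnegative function satisfies $q(c)^2\le2\|q'\|_\infty\int_c^\infty q$ and $q'(c)^2\le2\|q''\|_\infty q(c)$. Together with the moment bounds for $J(G)$, this gives for every $n$

$$q_t(c)+|q_t'(c)|\le C_n(1+|t|)^{C_n}(1+|c|)^{-n}. \tag{5.4}$$

Integration over $t$ proves (ii). By scaling, with $\varphi$ the standard normal density,

$$w_S(x)=\tfrac12\,\sigma(x)^{p-2}\iint q_t(c)\,\varphi(t)\,d\Phi(c)\,\ell''(dt).$$

With (5.4), this proves the upper bound on $w_S$.

For the lower bound, choose $0<c_1<c_2$ such that $d\Phi$ charges $[c_1,c_2]$. It suffices to bound $q_t$ from below on this interval for small $|t|$. Let $\mathsf F_t$ be the distribution function of $q_t$.

By (3.4), $G$ lies with probability at least $1/2$ in a compact subset of $L^p$ that does not depend on $S$. Cover this set by finitely many small balls. Anderson's inequality then bounds the probability of any fixed centred ball from below, also conditionally on $G(x)=0$. Hence $\mathsf F_t(c_1)\ge c$ for small $|t|$.

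The eigenvalue argument of Lemma 5.1 with $m=2$ shows that $\|G\|_p$ dominates, conditionally, the modulus of a normal variable whose variance is bounded below. Hence $\mathsf F_t(c_2)\le1-c$. By Markov's inequality, $\mathsf F_t(c_3)\ge1-c/2$ for a large constant $c_3$. Since $J$ is convex, $\mathsf F_t$ is log-concave. On $[c_1,c_2]$ we therefore have

$$q_t\ge\frac{\mathsf F_t(c_1)}{c_3}\log\frac{\mathsf F_t(c_3)}{\mathsf F_t(c_2)}\ge c .$$

This proves the lower bound on $w_S$. The bounds on $\Pi_\Lambda$ follow from (3.2), and (i) is proved.

For (iii) we need two estimates that will be used again. For a Gaussian element $V$ and a smooth $\Psi$, put

$$w[V,\Psi](x)=\frac12\int\mathbb E\big[\Psi'(J(V))\,\big|\,V(x)=v\big]\,\varphi_{V(x)}(v)\,\ell''(dv),$$

where $\varphi_{V(x)}$ is the density of $V(x)$. If $\Psi$ is smooth and as in (ii), then (5.4) and (i) give

$$|w[G,\Psi]/w_S-1|\le C\epsilon. \tag{5.5}$$

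The conditional law of $V$ is that of $V+(v-V(x))\operatorname{Cov}(V,V(x))/\operatorname{Var}V(x)$. Let $V$ be jointly Gaussian with $G$, and suppose that $\eta=\mathbb E\|V-G\|+|x-x'|^{1/3}\le c\sigma(x')$. Then this element differs from its analogue for $(G,x')$ by at most $C_n\sigma(x')^{-C}(1+|v|)\eta$ in $L^n(\mathbb P)$. The two normal densities differ by at most $C\sigma(x')^{-C}\eta e^{-cv^2}$. By (3.1),

$$|w[V,\Psi](x)-w[G,\Psi](x')|\le C\sigma(x')^{-C}\eta\,\big(|\Psi'|_*+|\Psi''|_*\big). \tag{5.6}$$

Now let $\|S-S_*\|_\infty\to0$, and build $G_S$ and $G_{S_*}$ from the same $B$. Dominated convergence in (3.3), with (3.1) and (3.4), gives $\mathbb E\|G_S-G_{S_*}\|\to0$. Apply (5.6) to a mollification of $\Phi$, and then (5.5). This shows that $w_S(x)\to w_*(x)$. Since $w_S^{1-1/(2k)}f_S\le Ce^{-c|x|}$, the constant converges too. $\square$

**Proof of Lemma 3.4:** Let $G'$ be an independent copy of $G$. For $s,\tau\in(0,1]$ put

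$$V^1_s=G+sb,\qquad V^2_\tau=b+\sqrt\tau\,G'+\sqrt{1-\tau}\,(U-b).$$

Let $K[V](x,y)=\frac12\mathbb E[\Phi_a''(J(V))\,\ell'(V(x))\,\ell'(V(y))]$. Define

$$w_1=2\int_0^1(1-s)\,w[V^1_s,\Phi_a]\,ds,\qquad w_2=\int_0^1w[V^2_\tau,\Phi_a]\,d\tau,$$

and define $K_1,K_2$ from $K[\cdot]$ in the same way.

Suppose first that $\ell$ is mollified by an even kernel and that the integral $J$ is restricted to a bounded interval. The function $s\mapsto\mathbb E\Phi_a(J(G+sb))$ is even, so Taylor's formula gives the terms of (3.5) that contain $b$. The covariance of $V^2_\tau$ is $\operatorname{Cov}U+\tau D$, so Gaussian integration by parts along this path gives the terms that contain $D$.

Now remove the mollification and then the restriction, for fixed $T$. The conditional expectations are continuous in $v$ and converge locally uniformly. The kernels stay bounded, and the weights stay below a multiple of $1/(\sqrt\tau\sigma)$. By hypothesis, $(b^2+|D(x,x)|)/\sigma$ and $|D|$ are integrable. Dominated convergence gives (3.5).

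For the bounds, apply Lemma 5.1 with $M$ a power of $\log T$ such that $e^{-M^c}\le T^{-10}$. The element $V_\tau^2$ is within $2\delta^{1/3}$ in mean of $\sqrt\tau G'+\sqrt{1-\tau}\,G$, which is a copy of $G$. Its covariance dominates $\tau\operatorname{Cov}G$. The element $V^1_s$ satisfies the same conditions with $\tau=1$. Let $V$ be either of them.

We also have the trivial bounds $|\Phi_a^{(n)}|_*\le CT^n$. They show that standardised values $|t|>\sqrt M$ contribute negligibly to $w[V,\cdot]$. We obtain

$$|K[V]|\le\min\Big(\frac{\mathcal L}\tau,\,CT^2\Big),\qquad 0\le w[V,\Phi_a]\le\frac{1}{\sqrt\tau\,\sigma}\min\Big(\frac{\mathcal L}{\sqrt\tau},\,CT\Big).$$

Integration over $\tau$ costs only a logarithm. So $|K_i|\le\mathcal L$ and $0\le w_i\le\mathcal L/\sigma$.

Now let $x,x'$ lie in the same cell, where $\sigma=\delta^{o(1)}$. The $L^4(\mathbb P)$ norm of $\ell'(V(x))-\ell'(V(x'))$ is at most $\delta^c$. For $p>1$ this follows from Hölder continuity. For $p=1$, the signs differ with probability at most $C\delta^{1/6}/\sigma(x)$. Repeating the bound on $K[V]$ with $\Xi=(\ell'(V(x))-\ell'(V(x')))\,\ell'(V(y))$ proves the part of (3.6) that concerns $K_i$.

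Finally, put $\epsilon=\delta^{1/9}$ and $\Psi(c)=\int\Phi_a(c+\epsilon v)\varpi(v)\,dv$. Then $\Phi_a-\Psi=\Upsilon'$, where

$$\Upsilon(c)=\int\varpi(v)\int_{c+\epsilon v}^c\Phi_a(c')\,dc'\,dv,\qquad |\Upsilon|_*\le C\epsilon,\qquad |\Upsilon''|_*\le CT .$$

On the cell, the standard deviation of $V(x)$ is at least $\sigma(x)/2$. Lemma 5.1, applied to $\Upsilon$ with $n=2$, gives

$$|w[V,\Phi_a-\Psi](x)|\le\sigma(x)^{-1}\min(\mathcal L\epsilon/\tau,\ CT).$$

We integrate this over $\tau$, and use (5.6) and (5.5) for $\Psi$. The result is

$$|w_i(x)-w_S(x')|\le\delta^{-o(1)}\big(\epsilon+\delta^{1/3}\epsilon^{-2}\big)\le\delta^{1/10}.$$

Since $w_S=\delta^{o(1)}$ on $\mathbb I$, this completes the proof of (3.6). $\square$
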